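# Optimal ordering of transmissions for computing threshold functions of correlated measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a collocated network broadcast their measurements one at a time, until it is certain whether the sum reaches a threshold. For independent bits, Kowshik and Kumar showed that a rule using only the ranking of the marginals minimizes the expected number of transmissions. They left correlated measurements open. We prove that the same rule is exactly minimax, among deterministic strategies, over all joint distributions with the given marginals. This remains true under any bound on the total correlation, and the bound zero gives their theorem.

When the joint distribution is known, the rule is optimal for every threshold and from every intermediate state if and only if conditioning never reverses the ranking. If reversals are bounded by a factor $\kappa$, the rule is within a factor $\kappa$ of optimal, and no strategy that knows only the marginals can guarantee a smaller factor in general. We also give extensions to integer measurements and unequal transmission costs.

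## I. INTRODUCTION

A sensor network that raises an alarm needs to know only whether enough sensors have detected an event. It can save energy by stopping as soon as the answer is certain, and the saving depends on the order in which the sensors speak. Since they observe a common environment, their measurements are rarely independent. The marginals are easy to estimate, but the joint distribution has exponentially many parameters.

Kowshik and Kumar [1] studied $n$ nodes that all hear one another and hold independent bits with marginals $p_1\le\cdots\le p_n$. They proved that for the threshold $n-k$, node $k+1$ should transmit first. Applying this recursively gives a strategy that we call the *rank rule*. They proposed extending the result to correlated measurements, and we do so in two settings.

In the first, only the marginals are known. We show that among deterministic strategies, which are the strategies of [1], the rank rule has the least worst-case expected cost over all compatible joint distributions. The same rule is optimal under every bound on the total correlation, from independence to arbitrary dependence, and for every nondecreasing function of the number of transmissions.

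In the second, competing strategies know the joint distribution and can use each transmission to learn about the silent nodes. We characterize the distributions for which the rank rule remains optimal at all thresholds and from all states. For other distributions, we give a tight bound on its loss in terms of how far conditioning can reverse the ranking.

Section III formulates the problem and proves the minimax theorem. Section IV treats known distributions, and Section V treats the minimax problem with unequal costs. Supporting proofs are in the Appendix.

## II. RELATED WORK

The theorem of [1], developed further in [2], is the unit-cost case of the solution to $k$-out-of-$n$ testing by Salloum and Breuer [3] and Ben-Dov [4]. Their strategy combines two lists of nodes and is optimal for independent bits with arbitrary costs. It can be analyzed separately for each value of the function, an approach used by Boros and Ünlüyurt [5] and by Acharya, Jafarpour and Orlitsky [6]. We borrow the two lists, this separation, and the classical device of adjacent interchanges. The Boolean case of Lemma 1 belongs to that line of work.

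For correlated bits, the results known to us are approximations and lower bounds. The OR function admits a 4-approximation [7], and improving on 4 is NP-hard [8]. For general thresholds, polynomially many oracle calls to the distribution cannot give an $o(n^{0.16})$-approximation [9]. Ghuge, Moondra and Singh [10] obtain a factor 4.642 relative to the best non-adaptive order. They also obtain a logarithmic factor for adaptive strategies in a latent graph model, and a factor 2 for OR under conditional negative association.

Optimization against the worst joint distribution with given marginals, and the dualization of these constraints, appear in [12] among other places. Tan and Nagarajan [11] approximate the best non-adaptive order in a different robust model, with independent bits whose marginals lie in intervals. The weights in our Lemma 3 are arrangement increasing in the sense of [13], and the facts on majorization that we use are classical [14]. We know of no earlier exact minimax theorem for general thresholds under correlation.

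## III. OPTIMAL ORDERING FOR AN UNKNOWN JOINT DISTRIBUTION

Node $i\in\{1,\dots,n\}$ holds a measurement $X_i\in\{0,\dots,m\}$. The model of [1] is $m=1$. Let $\Omega=\{0,\dots,m\}^n$.

**Definition 1 (Threshold functions).** For an integer $1\le\theta\le mn$, let $\Pi_\theta(x)=1$ if $\sum_i x_i\ge\theta$, and $\Pi_\theta(x)=0$ otherwise.

A transmission announces one node's entire measurement. A *strategy* $T$ chooses the next node as a deterministic function of the values announced so far. It stops as soon as these values determine $\Pi_\theta$ on all of $\Omega$, including inputs of probability zero. A randomized strategy is a mixture of strategies.

**Notation:** On input $x$, the set of nodes that transmit under $T$ is $Q_T(x)$, and $N_T(x)=|Q_T(x)|$. We write $\mathbf X_{-(i,j)}$ for the measurements other than $X_i$ and $X_j$. A *type class* consists of all coordinate permutations of one vector in $\Omega$. For $\mu:\Omega\to[0,\infty)$, put $\mu[F]=\sum_x\mu(x)F(x)$. For numbers $v_i$, put $v(U)=\sum_{i\in U}v_i$. Entropy is denoted by $H$, and logarithms are natural.

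**Definition 2 (Rank rule).** Let $s$ be $\theta$ minus the sum announced so far. Under the rank rule $R$, the $\lceil s/m\rceil$-th highest-numbered silent node transmits next.

For $m=1$ and $\theta=n-k$, the rule begins with node $k+1$, as in [1].

### A. Minimax optimality of the rank rule

Whatever a distribution costs the rank rule, any other strategy pays at least as much under some distribution with the same means and no less entropy.

**Theorem 1.** *Let $\mu$ be any distribution on $\Omega$ whose means $p_i=\mu[X_i]$ satisfy $p_1\le\cdots\le p_n$. For every $\theta$ and every deterministic strategy $T$ for $\Pi_\theta$, there is a distribution $\nu$ such that:*

*(a) $\nu$ has the same means as $\mu$ and gives each type class the same probability;*

*(b) $H(\nu)\ge H(\mu)$;*

*(c) for every $t$ and every type class $C$,*
$$\nu(N_T\ge t,\ \mathbf X\in C)\ \ge\ \mu(N_R\ge t,\ \mathbf X\in C).$$

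The *total correlation* of a distribution is $\sum_iH(X_i)-H(\mathbf X)$. It vanishes exactly when the measurements are independent. For $m=1$ and $\rho\in[0,\infty]$, let $\mathcal F(p,\rho)$ be the set of distributions with marginals $p$ and total correlation at most $\rho$. By (a) and (b), $\nu$ lies in this set whenever $\mu$ does. Summing (c) over $C$ gives the following.

**Corollary 1.** *Let $m=1$ and $p_1\le\cdots\le p_n$. For every $\theta$, every $\rho\in[0,\infty]$ and every nondecreasing $g$, the rank rule minimizes*
$$\max_{\mu\in\mathcal F(p,\rho)}\ \mu[g(N_T)]$$
*over all deterministic strategies $T$.*

The theorem of [1] is the case $\rho=0$, $g(t)=t$. The case $\rho=\infty$ assumes nothing about the dependence. By (a), one may also restrict the distribution of the sum in any way, for instance by prescribing its variance. For $m>1$, the same conclusion holds with prescribed ordered means and any lower bound on the entropy.

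**Proof of Theorem 1:** We first develop an inequality for a wider family of rules, which the later sections also use. Put
$$Y_i^1=X_i,\qquad Y_i^0=m-X_i,\qquad \theta_1=\theta,\qquad \theta_0=mn-\theta+1.$$
Suppose the nodes in $B$ have transmitted, and let $s_b=\theta_b-\sum_{i\in B}Y_i^b$. Their values establish $\Pi_\theta=b$ exactly when $s_b\le0$. If $n'$ nodes are silent, then $s_0+s_1=mn'+1$, and hence
$$\lceil s_0/m\rceil+\lceil s_1/m\rceil=n'+1. \tag{1}$$

Let $L_0,L_1$ be two orderings of the nodes. While $s_0,s_1>0$, equation (1) shows that some node is among the first $\lceil s_b/m\rceil$ silent nodes of $L_b$ for both values of $b$. The *two-list rule* selects the lowest-numbered such node. The rank rule is the case $L_0=(1,\dots,n)$, $L_1=(n,\dots,1)$.

For $x$ with $\Pi_\theta(x)=b$, let $P(x)$ be the shortest prefix of $L_b$ on which the sum of the $Y_i^b$ reaches $\theta_b$.

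**Lemma 1.** *Under the two-list rule, only nodes of $P(x)$ transmit on input $x$.*

**Proof:** See Appendix A.

Let $\mu:\Omega\to[0,\infty)$, let $v_1,\dots,v_n>0$, and let $\kappa\ge1$. We call the lists *$\kappa$-consistent* with $(\mu,v)$ if
$$v_j\,\mu(Y_i^b\ge r,\ \mathbf X_{-(i,j)}=z)\ \le\ \kappa\,v_i\,\mu(Y_j^b\ge r,\ \mathbf X_{-(i,j)}=z) \tag{2}$$
for both $b$, all $j$ preceding $i$ in $L_b$, all $1\le r\le m$ and all $z$.

**Lemma 2.** *Suppose the lists are $\kappa$-consistent with $(\mu,v)$, and let $T$ be any strategy.*

*(a) We have $\mu[v(P)]\le\kappa\,\mu[v(Q_T)]$.*

*(b) Suppose $\kappa=1$. Let $G$ be a set function with $G(U)-G(U\setminus\{l\})=v_l\gamma(U)$ for all $l\in U$, where $\gamma\ge0$. Then $\mu[G(P)]\le\mu[G(Q_T)]$.*

**Proof:** See Appendix B.

We call $\mu$ *ordered* if, for all $i<j$, all $r$ and all $z$,
$$\mu(X_i\ge r,\ \mathbf X_{-(i,j)}=z)\ \le\ \mu(X_j\ge r,\ \mathbf X_{-(i,j)}=z). \tag{3}$$
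This says that the lists of $R$ are 1-consistent with $\mu$ and $v\equiv1$; for $b=0$, take complements. Applying Lemmas 1 and 2(b) with $G(U)=\mathbf 1\{|U|\ge t\}$ gives
$$\mu(N_R\ge t)\le\mu(|P|\ge t)\le\mu(N_T\ge t)\qquad\text{for ordered }\mu. \tag{4}$$

The distribution in Theorem 1 need not be ordered. We apply (4) instead to auxiliary weights built from multipliers for the constraints on the means.

**Lemma 3.** *Let $\lambda_1\le\cdots\le\lambda_n$, let $g$ be nondecreasing, and let $T$ be a strategy. For every type class $C$ and every $\mu\ge0$, there is a bijection $\pi:C\to C$ with*
$$\sum_{x\in C}\mu(x)\big(\lambda\cdot x+g(N_R(x))\big)\ \le\ \sum_{x\in C}\mu(\pi(x))\big(\lambda\cdot x+g(N_T(x))\big).$$

**Proof:** See Appendix C.

A *rearrangement* of $\mu$ is obtained by permuting its probabilities within each type class. Let $\mathcal M$ be the convex hull of the rearrangements. Every $\nu\in\mathcal M$ gives each type class the same probability as $\mu$, and satisfies (b) by concavity of entropy. It remains to find $\nu\in\mathcal M$ that has means $p$ and satisfies (c).

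Suppose there is none. Then the closed convex set
$$\Big\{\big(\nu[\mathbf X],\ (\nu(N_T\ge t,\mathbf X\in C)-e_{t,C})_{t,C}\big):\ \nu\in\mathcal M,\ e\ge0\Big\},$$
where $1\le t\le n$, omits the point $\big(p,(\mu(N_R\ge t,\mathbf X\in C))_{t,C}\big)$. So some linear functional $(\lambda,\alpha)$ is larger at this point than its supremum over the set. Since $e$ is unbounded, every $\alpha_{t,C}\ge0$. Thus $g_C(u)=\sum_{t\le u}\alpha_{t,C}$ is nondecreasing, and
$$\nu\big[\lambda\cdot\mathbf X+g_{C(\mathbf X)}(N_T)\big]\ <\ \lambda\cdot p+\mu\big[g_{C(\mathbf X)}(N_R)\big]\qquad\text{for all }\nu\in\mathcal M, \tag{5}$$
where $C(x)$ is the type class of $x$.

Let $\lambda^\uparrow$ be $\lambda$ sorted increasingly. Since $p$ is nondecreasing, $\lambda^\uparrow\cdot p\ge\lambda\cdot p$. Choose a coordinate permutation $\sigma$ with $\lambda\cdot\sigma(x)=\lambda^\uparrow\cdot x$ for all $x$. Because $\Pi_\theta$ is symmetric, running $T$ on $\sigma(x)$ defines a strategy $T'$ with $N_{T'}(x)=N_T(\sigma(x))$.

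Apply Lemma 3 to $\lambda^\uparrow$, $g_C$ and $T'$ in each class. This gives a rearrangement $\mu'$ with
$$\mu'\big[\lambda^\uparrow\cdot\mathbf X+g_{C(\mathbf X)}(N_{T'})\big]\ \ge\ \lambda^\uparrow\cdot p+\mu\big[g_{C(\mathbf X)}(N_R)\big].$$
The distribution of $\sigma(\mathbf X)$ under $\mu'$ is also a rearrangement of $\mu$, and it violates (5). $\Box$

### B. Randomized strategies

Exact minimax optimality does not extend to randomized strategies. Take the majority of three bits, all with marginal $1/2$. The rank rule always needs 3 transmissions under the equal mixture of $(1,0,1)$ and $(0,1,0)$. A uniformly random order needs at most $8/3$ in expectation on every input. For unrestricted dependence, however, the gain is bounded, even for strategies that are told the distribution.

**Theorem 2.** *Let $m=1$, $p_1\le\cdots\le p_n$ and $W=\max_{\mu\in\mathcal F(p,\infty)}\mu[N_R]$. There is a single distribution with marginals $p$ under which every strategy, randomized or not, needs at least $2W/3$ transmissions in expectation.*

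**Proof:** See Appendix D.

## IV. OPTIMAL ORDERING FOR A KNOWN JOINT DISTRIBUTION

We now fix $\mu$ and allow strategies to depend on it, so that randomization gives no advantage. A *state* is any set of nodes together with announced values of positive probability. It need not be reachable under $R$.

**Theorem 3.** *For a distribution $\mu$ on $\Omega$, the following are equivalent.*

*(a) $\mu$ is ordered, in the sense of (3).*

*(b) For every threshold and from every state, the rank rule simultaneously minimizes all tail probabilities of the number of remaining transmissions.*

*(c) For every threshold and from every state, the rank rule minimizes the expected number of remaining transmissions.*

**Proof:** The conditional distribution of the silent nodes inherits (3). Hence (a) implies (b) by (4), and (b) clearly implies (c).

Assume (c). Fix $i<j$, $1\le r\le m$, and a value $z$ of $\mathbf X_{-(i,j)}$ with positive probability. Take the state $z$ and the threshold $\theta=r+\sum_l z_l$. If node $l\in\{i,j\}$ goes first, the computation ends at once exactly when $X_l\ge r$. The expected remaining cost is therefore $2-\mu(X_l\ge r\mid z)$. The rank rule chooses $j$, so its optimality gives (3). $\Box$

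Condition (3) is linear in $\mu$, so it is preserved by mixtures. In particular, it holds if the measurements are independent given a hidden environment and are stochastically increasing in the node index in each environment. This describes sensors ranked by sensitivity that observe a common signal, and it permits arbitrarily strong correlation.

The next result allows (3) to fail. It also allows a transmission by node $i$ to cost $w_i>0$.

**Theorem 4.** *(a) If two lists are $\kappa$-consistent with $(\mu,w)$, the expected cost of their two-list rule is at most $\kappa$ times the optimum for $\mu$.*

*(b) Let $m=1$ and $w\equiv1$. For every $\kappa>1$ and $\varepsilon>0$, there are $n$, $\theta$ and $\bar p$ with the following property. Every strategy, even a randomized one, costs at least $\kappa-\varepsilon$ times the optimum under some distribution whose marginals all equal $\bar p$ and with which all lists are $\kappa$-consistent.*

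**Proof:** Part (a) follows from Lemmas 1 and 2(a) with $v=w$. For part (b), see Appendix E. $\Box$

For independent bits, sort $L_1$ by decreasing $p_i/w_i$ and $L_0$ by decreasing $(1-p_i)/w_i$. Then $\kappa=1$, so part (a) contains the theorem of [3], [4].

For a correlated example, take the Ising model
$$\mu(x)\propto\exp\Big(\sum_ih_ix_i+\sum_{i<l}J_{il}x_ix_l\Big),\qquad x\in\{0,1\}^n,$$
where $J$ is symmetric with zero diagonal. Put $\Delta=\max_i\sum_l|J_{il}|$, and let $q_i$ have log-odds $h_i+\frac12\sum_lJ_{il}$. Given the other bits, the log-odds of $X_i$ differ from this by at most $\Delta/2$. Hence the conditional probabilities of $X_i=1$ and $X_i=0$ are within a factor $e^{\Delta/2}$ of $q_i$ and $1-q_i$. Sorting as above with $q$ in place of $p$ gives an $e^\Delta$-approximation, for all network sizes, thresholds and costs.

## V. MINIMAX ORDERING FOR UNEQUAL COSTS

With unequal costs, we can show that two lists still suffice. We do not have an efficient method for finding them.

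**Theorem 5.** *Let $m=1$. For all $\theta$, all marginals $p$, all costs $w_i>0$ and all $\rho\in[0,\infty]$, some two-list rule minimizes*
$$W(T)=\max_{\mu\in\mathcal F(p,\rho)}\mu[w(Q_T)]$$
*over all deterministic strategies.*

**Proof:** Total correlation is at most $n\log2$, so we may take $\rho$ finite. Put $\eta=\sum_iH(X_i)-\rho$, with the marginal entropies computed from $p$. Then
$$W(T)=\max_\mu\ \inf_{\beta>0,\ \lambda\in\mathbb R^n}\Big\{\mu[w(Q_T)]+\lambda\cdot(\mu[\mathbf X]-p)+\beta(H(\mu)-\eta)\Big\},$$
where $\mu$ ranges over the compact simplex of all distributions. The expression is continuous, concave in $\mu$ and affine in $(\beta,\lambda)$. Sion's minimax theorem [15] therefore lets us exchange the maximum and the infimum. Using $\max_\mu\{\mu[F]+\beta H(\mu)\}=\beta\log\sum_xe^{F(x)/\beta}$, we obtain $W(T)=\inf_{\beta,\lambda}\Psi_T(\beta,\lambda)$, where
$$\Psi_T(\beta,\lambda)=\beta\log\sum_xe^{\lambda\cdot x/\beta}\,e^{w(Q_T(x))/\beta}-\lambda\cdot p-\beta\eta.$$

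Fix $\beta$ and $\lambda$. The weight $e^{\lambda\cdot x/\beta}$ is proportional to a product distribution, with marginals $q_i$, say. The increasing set function $G(U)=e^{w(U)/\beta}$ satisfies the hypothesis of Lemma 2(b) with $v_i=1-e^{-w_i/\beta}$ and $\gamma=G$. Sorting $L_1$ by decreasing $q_i/v_i$ and $L_0$ by decreasing $(1-q_i)/v_i$ gives 1-consistent lists. By Lemmas 1 and 2(b), their two-list rule $T'$ satisfies
$$W(T')\le\Psi_{T'}(\beta,\lambda)\le\Psi_T(\beta,\lambda).$$
So the least value of $W$ among the finitely many two-list rules is at most $\Psi_T(\beta,\lambda)$ for all $\beta$ and $\lambda$. It is therefore at most $W(T)$. $\Box$

## VI. CONCLUDING REMARKS

The optimality of the rank rule for independent bits is the endpoint of a family of minimax statements for deterministic strategies, one for each bound on the total correlation. For a known distribution, the rule remains optimal whenever conditioning preserves the ranking.

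Two questions remain. The best constant in Theorem 2 lies between $2/3$ and $8/9$, and we have not determined it. We also do not know the complexity of finding the lists in Theorem 5.

## APPENDIX: PROOFS

### A. Proof of Lemma 1

Let $\Pi_\theta(x)=b$. Suppose the set $B$ of nodes that have transmitted lies in $P(x)$, and the rule has not stopped. The values $Y_i^b$ on $P(x)\setminus B$ sum to at least $s_b$, and each is at most $m$. Thus $P(x)$ contains at least $\lceil s_b/m\rceil$ silent nodes. Being a prefix, it contains the first $\lceil s_b/m\rceil$ silent nodes of $L_b$, and one of these transmits next. The lemma follows by induction. $\Box$

### B. Proof of Lemma 2

We treat both parts together, taking $G(U)=v(U)$ and $\gamma\equiv1$ in part (a). Fix $b$, and write $Y_i=Y_i^b$ and $\Omega_b=\{\Pi_\theta=b\}$.

For $x\in\Omega_b$ and a set $B$, form $P_B(x)$ by starting from $B$ and adding the other nodes in the order $L_b$ until the sum of the $Y_i$ is at least $\theta_b$. Then $P_\emptyset(x)=P(x)$, and $P_B(x)=B$ for $B=Q_T(x)$. We track $G(P_B)$ as $T$ runs.

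Consider an internal vertex of the decision tree $T$. Let $B$ be the set of nodes that have transmitted, $A$ the event that the vertex is reached, and $i$ the next node. Let $j_1,\dots,j_d$ be the silent nodes preceding $i$ in $L_b$, in order. Define
$$U_t=B\cup\{j_1,\dots,j_t\},\qquad S_t=\sum_{l\in U_t}Y_l,\qquad E_t(l)=\{S_{t-1}<\theta_b\le S_{t-1}+Y_l\},$$
the last for $1\le t\le d$ and $l\in\{i,j_t\}$.

Form $V_t$ in the same way as $P_B$, but with the silent nodes in the order $j_1,\dots,j_t,i$, followed by the rest in the order $L_b$. Then $V_d=P_B$. On $A$ we have $S_0<\theta_b$, so $V_0=P_{B\cup\{i\}}$.

The orders defining $V_t$ and $V_{t-1}$ differ by an interchange of $j_t$ and $i$. If neither $E_t(i)$ nor $E_t(j_t)$ occurs, both orders stop before this pair or both include the whole pair, so $V_t=V_{t-1}$. If at least one of the events occurs, put $U=U_t\cup\{i\}$. Then:

- $V_t=U\setminus\{i\}$ if $E_t(j_t)$ occurs, and $V_t=U$ otherwise;
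- $V_{t-1}=U\setminus\{j_t\}$ if $E_t(i)$ occurs, and $V_{t-1}=U$ otherwise.

Summing over $t$ gives, on $A\cap\Omega_b$,
$$G(P_B)-G(P_{B\cup\{i\}})=\sum_{t=1}^d\gamma(U_t\cup\{i\})\Big(v_{j_t}\mathbf 1_{E_t(i)}-v_i\mathbf 1_{E_t(j_t)}\Big).$$

Each $E_t(l)$ is contained in $\Omega_b$. Neither $A$ nor $S_{t-1}$ depends on $X_i$ or $X_{j_t}$. We may therefore apply (2) with $r=\theta_b-S_{t-1}$ to each value of the other measurements; if $r\notin\{1,\dots,m\}$, neither event occurs. This gives
$$v_{j_t}\,\mu(A\cap E_t(i))\le\kappa\,v_i\,\mu(A\cap E_t(j_t)),$$
and hence
$$\mu\Big[\big(G(P_B)-G(P_{B\cup\{i\}})\big)\mathbf 1_{A\cap\Omega_b}\Big]\le(\kappa-1)\,v_i\sum_{t=1}^d\gamma(U_t\cup\{i\})\,\mu(A\cap E_t(j_t)). \tag{6}$$

Sum (6) over all internal vertices and both values of $b$. The left side telescopes to $\mu[G(P)]-\mu[G(Q_T)]$. If $\kappa=1$, the right side is zero, which proves (b).

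For (a), the events $E_t(j_t)=\{S_{t-1}<\theta_b\le S_t\}$ are disjoint. So the right side of (6) is at most $(\kappa-1)v_i\,\mu(A\cap\Omega_b)$. These bounds sum to $(\kappa-1)\mu[v(Q_T)]$. $\Box$

### C. Proof of Lemma 3

Put $a_T(x)=\lambda\cdot x+g(N_T(x))$, and define $a_R$ likewise. Fix $u\in\mathbb R$. For $1\le t\le n$, the function
$$\phi_t(y)=(y+g(t)-u)_+-(y+g(t-1)-u)_+$$
is nonnegative and nondecreasing, and
$$(a_T(x)-u)_+=(\lambda\cdot x+g(0)-u)_++\sum_{t=1}^n\phi_t(\lambda\cdot x)\,\mathbf 1\{N_T(x)\ge t\}. \tag{7}$$

The weight $\phi_t(\lambda\cdot x)\mathbf 1_C(x)$ is ordered. Indeed, for $i<j$, interchanging coordinates $i$ and $j$ maps $\{x_i\ge r>x_j\}$ bijectively onto $\{x_j\ge r>x_i\}$. It preserves $C$ and the other coordinates, and it increases $\lambda\cdot x$ by $(\lambda_j-\lambda_i)(x_i-x_j)\ge0$. Applying (4) to each of these weights and using (7), we obtain
$$\sum_{x\in C}(a_R(x)-u)_+\le\sum_{x\in C}(a_T(x)-u)_+\qquad\text{for all }u.$$

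Let $\Sigma_k(a)$ be the sum of the $k$ largest values of $a$ on $C$. Since
$$\Sigma_k(a)=\min_u\Big\{ku+\sum_{x\in C}(a(x)-u)_+\Big\},$$
we have $\Sigma_k(a_R)\le\Sigma_k(a_T)$ for every $k$.

List the values of $\mu$ on $C$ as $\mu_1\ge\cdots\ge\mu_{|C|}$, and put $\mu_{|C|+1}=0$. Summation by parts gives
$$\sum_{x\in C}\mu(x)a_R(x)\le\sum_k(\mu_k-\mu_{k+1})\Sigma_k(a_R)\le\sum_k(\mu_k-\mu_{k+1})\Sigma_k(a_T).$$
The last expression equals $\sum_{x\in C}\mu(\pi(x))a_T(x)$ when $\pi$ assigns the mass $\mu_k$ to the point with the $k$-th largest value of $a_T$. $\Box$

### D. Proof of Theorem 2

Let $P$ refer to the lists of $R$. For each $x\in\{0,1\}^n$ we construct an ordered distribution $\mu_x$ with two properties.

1. For each $j$, the expected number of ones among the first $j$ nodes of $L_1$ is at least their number in $x$, with equality for $j=n$.
2. $\mu_x[|P|]\ge\frac23|P(x)|$.

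Reversing the nodes and complementing the bits preserves these requirements. It exchanges the two function values and replaces $\theta$ by $n-\theta+1$. So we may assume $\Pi_\theta(x)=1$. Put
$$t=|P(x)|,\qquad\delta=t-\theta,\qquad r=\sum_ix_i-\theta+1,\qquad d=\delta+r.$$
Since $r-1$ ones follow position $t$ of $L_1$, we have $\theta-1+d\le n$.

Under $\mu_x$, the first $\theta-1$ nodes of $L_1$ hold ones. The next $d$ nodes, called the window, are exchangeable with marginal $r/d$. The remaining nodes hold zeros. Any such distribution is ordered. For $0\le j\le d$, the first $\theta-1+j$ positions of $x$ contain at most
$$\theta-1+(j-\delta)_+\ \le\ \theta-1+jr/d$$
ones. This proves property 1 within the window, and it is immediate outside it.

If $\delta=0$, the window is all ones and $|P|=t$. Otherwise, both of the following choices give marginal $r/d$.

- With probability $\delta/(d-1)$, the window contains a single one in a uniform position, and otherwise it is all ones. Then $\mu_x[|P|]=\theta+\delta/2=t-\delta/2$.
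- With probability $\delta/d$, the window is all zeros, and otherwise it is all ones. Then $\mu_x[|P|]\ge(\delta/d)(n-\theta+1)\ge\delta$.

Since $\max(t-\delta/2,\delta)\ge2t/3$, one of them has property 2.

Let $\mu$ attain $W$, and put $\bar\mu=\sum_x\mu(x)\mu_x$. This distribution is ordered. By (4), property 2 and Lemma 1, every strategy satisfies
$$\bar\mu[N_T]\ge\bar\mu[|P|]\ge\tfrac23\mu[|P|]\ge\tfrac23W.$$
By symmetry of $\Pi_\theta$, the bound $2W/3$ also holds under every relabeling of $\bar\mu$, and hence under every mixture of relabelings.

By property 1, the marginal vector $q$ of $\bar\mu$ majorizes $p$. A vector majorized by $q$ is a convex combination of coordinate permutations of $q$ [14]. So one of these mixtures has marginals $p$. $\Box$

### E. Proof of Theorem 4(b)

Put $a=1/(\kappa+1)$ and $a'=\kappa/(\kappa+1)$. Divide $n=KM$ nodes into $K$ groups of size $M$, and choose a hidden group $Z$ uniformly. Given $Z$, the bits are independent, with parameter $a'$ in group $Z$ and $a$ elsewhere. All marginals equal $\bar p=a+(a'-a)/K$. Given any other bits, each value of a bit has probability in $[a,a']$. Hence all lists are $\kappa$-consistent, under every relabeling of the nodes.

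A strategy that knows the groups can first hear $r$ nodes from each and select the group with the most ones. For fixed $K$, the probability $\delta_r$ of selecting the wrong group tends to zero as $r\to\infty$. The strategy then hears the rest of the selected group, and finally all other nodes, stopping once the function is determined. The optimum is therefore at most
$$Kr+\frac{\theta}{a'}+\delta_r\frac{\theta}{a}+n\Pr\big(\mathrm{Bin}(M-r,a)<\theta\big). \tag{8}$$
The last term vanishes as $M\to\infty$ with $K,r,\theta$ fixed.

Now relabel the nodes uniformly at random. The averaged distribution is exchangeable, so the sequence of announced values has the same distribution under every strategy. As $M\to\infty$, any fixed number of these values converges in distribution to independent Bernoulli($\bar p$) bits. Thus, uniformly in $T$,
$$\Pr(N_T>t)\to\Pr\big(\mathrm{Bin}(t,\bar p)<\theta\big)\qquad\text{for each }t.$$
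By Fatou's lemma, the averaged expected cost is at least $\theta/\bar p-o(1)$. Every strategy, randomized or not, pays at least this much under some relabeling.

Divide by (8), and choose $K$, then $r$, then $\theta$, then $M$ sufficiently large. The resulting lower bound on the ratio approaches $a'/a=\kappa$. $\Box$
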